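# The Exact Measurement Ratio for Convex Reconstruction of Discrete-Valued Vectors with Unknown Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—The weights of box-constrained sum of absolute values (Box-SOAV) optimization are tuned to the distribution of the unknown symbols. We ask how many measurements are needed when this distribution is only known to belong to a set $\mathcal P$, and one convex program has to serve the whole set. For i.i.d. Gaussian matrices, any finite real alphabet, and any $\mathcal P$, we determine the smallest asymptotic measurement ratio at which a convex regularizer, chosen independently of the matrix and the data, gives exact noise-free recovery. The answer is a max–min of constrained isotonic regression problems. Above this ratio, a maximum of finitely many SOAV regularizers with movable knots succeeds and is stable under noise. Below it, every convex regularizer, separable or not, fails for some member of $\mathcal P$. For binary symbols whose rarer value has probability $\rho$ but unknown identity, no Box-SOAV weights improve on the ratio $1/2$ of box relaxation. We show that some convex regularizer does so if and only if $\rho<0.3665\ldots$, and that the relative loss against a known distribution vanishes as $\rho\to0$. Finally, one regularizer can be optimal, to any tolerance, throughout a compact family that is totally ordered in the convex order, but not throughout an open set of strictly log-concave distributions on four or more symbols.**

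***Index Terms*—Discrete-valued vector reconstruction, convex optimization, universal regularizer, Gaussian min-max theorem, phase transition**

## I. Introduction

Detection in overloaded multiple-input multiple-output systems and faster-than-Nyquist signaling requires the recovery of a finite-alphabet vector from fewer linear measurements than unknowns. Since exhaustive search is infeasible in high dimension, convex relaxations are widely used. Box relaxation [1] keeps only the range of the alphabet. Sum of absolute values (SOAV) optimization [2] adds one weighted $\ell_1$ term for each symbol, and Box-SOAV [3] combines the two.

The weights are the place where the symbol distribution enters. Hayakawa and Hayashi optimized them for the noise-free recovery threshold in [4], and for the asymptotic symbol error rate (SER) in [3]. Both procedures take the distribution as an input. A receiver, however, may not know the activity rate of its users or the shaping applied by the transmitter.

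The known limits of convex reconstruction also concern one known distribution. Celentano and Montanari [5] bound the error of symmetric convex penalties tuned to that distribution, and [6] gives bounds of this kind for rotationally invariant matrices. Work on unknown distributions has treated particular constructions. The sorted $\ell_1$ penalty adapts to unknown sparsity in a minimax sense [7]. For binary vectors that may be either sparse or saturated, Keiper *et al.* [8] solve two programs and compare the solutions, while Flinth and Keiper [9] change the measurement ensemble. To our knowledge, the best performance of a single convex program over a given set of distributions has not been determined.

In this paper, we determine it for the recovery threshold under Gaussian measurements. A regularizer ranks the distributions by its typical value. At the highest-ranked one, the sublevel set must also contain typical vectors of all the others, and this enlarges the descent cone. We compute the enlargement exactly and show that there is no other obstruction. The contributions are as follows.

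- We give a formula for the optimal ratio over an arbitrary set $\mathcal P$. The converse holds for all convex regularizers chosen independently of the matrix and the data, without symmetry or separability.
- We show that maxima of SOAV regularizers with movable knots attain the formula, although Box-SOAV itself need not.
- We solve the binary problem with unknown majority symbol, where the benefit of nonseparable regularization begins at an explicit critical bias.
- We identify families on which adaptation is free, and others on which it is impossible.

Several ingredients are borrowed. Sorted penalties appear in [7], [10], and their description by quantile functions in [11], [12]. Assembling a convex function from an ordering of supporting functionals is the idea of Afriat's theorem [13]. Our max–min has the form of graph degeneracy [14].

Section II states the problem and the tools, and Section III presents the results. Section IV proves the two theorems, Section V evaluates the formulas, and Section VI concludes.

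We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb R^N$ or $L^2(0,1)$. The variable $H$ is standard Gaussian, with density $\varphi$ and distribution function $\Phi$, and $\omega_i(t)=\mathrm E[(H-t)_+^i]$ for $i=1,2$. The polar of a cone $\mathcal T$ is $\mathcal T^\circ$. The constant $c>0$ may change from line to line.

## II. Preliminaries

### A. Discrete-Valued Vector Reconstruction

Let $\mathcal R=\{r_1<\dots<r_L\}$ with $L\ge2$, and let $\mathcal M$ be the simplex of distributions on $\mathcal R$. We observe

$$y=Ax+v\in\mathbb R^M,\qquad x\in\mathcal R^N. \tag{1}$$

Here $A$ has i.i.d. $\mathcal N(0,1/N)$ entries, $v\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$, the triple $(A,x,v)$ is independent, and $M/N\to\Delta$. The *type* of $x$ is the empirical distribution of its entries.

A *regularizer* is a lower semicontinuous convex function $f:\mathbb R^N\to\mathbb R\cup\{\infty\}$ that does not depend on $(A,x,v)$. For nonempty $\mathcal P\subseteq\mathcal M$, let $\Delta^\star(\mathcal P)$ be the infimum of the ratios $\Delta$ at which some sequence of regularizers has the following property. For every $p\in\mathcal P$, a vector $x$ with i.i.d. entries of law $p$ is the unique solution of

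$$\min_s f(s)\quad\text{subject to}\quad As=Ax \tag{2}$$

with probability tending to one.

### B. Box-SOAV Optimization

Box-SOAV uses $f(s)=\sum_\ell q_\ell\|s-r_\ell\mathbf 1\|_1$ on $[r_1,r_L]^N$, with $q_\ell\ge0$. Its scalar version has slope $Q_k=\sum_{\ell<k}q_\ell-\sum_{\ell\ge k}q_\ell$ on $(r_{k-1},r_k)$. Every vector $Q_2\le\dots\le Q_L$ arises in this way. The standard descent cone estimate [15], [16] shows that Box-SOAV succeeds in (2) when $\Delta>\Psi(p,Q)$, where

$$\Psi(p,Q)=\sum_{k=2}^L\{p_{k-1}\,\omega_2(Q_k)+p_k\,\omega_2(-Q_k)\}. \tag{3}$$

For $L=2$, the regularizer is the linear term $Q_2\mathbf 1^{\mathsf T}s$ on the box. If this term vanishes or favors the rarer symbol, the threshold is $1/2$ [8], [17].

### C. Probabilistic Tools

**Theorem II.1** (Gordon [18]; see also [15], [19]). Let $G\in\mathbb R^{M\times N}$, $g\in\mathbb R^N$, and $h\in\mathbb R^M$ have independent standard Gaussian entries, and let $T\subset\mathbb R^N$ be compact.

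(i) For every $t\in\mathbb R$,

$$\Pr\Big(\min_{\|z\|=1}\max_{w\in T}z^{\mathsf T}Gw<t\Big)\le2\Pr\Big(\min_{\|z\|=1}\max_{w\in T}\{g^{\mathsf T}w+\|w\|h^{\mathsf T}z\}\le t\Big).$$

(ii) If $T$ lies in the unit sphere and $t>0$, then with probability at least $1-e^{-t^2/2}$,

$$\min_{w\in T}\|Gw\|\ge\sqrt{M-1}-\mathrm E\max_{w\in T}g^{\mathsf T}w-t.$$

We also use a consequence of McDiarmid's inequality [20]. If $x$ has independent entries, $\mathcal Z\subseteq\mathcal R^N$, and $d_{\mathrm H}$ is the Hamming distance, then

$$\Pr(x\in\mathcal Z)\,\Pr(d_{\mathrm H}(x,\mathcal Z)\ge t)\le e^{-t^2/N}\qquad(t>0). \tag{4}$$

## III. Main Results

### A. SOAV with Movable Knots

Let $\mathcal C$ be the closed convex cone of nondecreasing functions in $L^2(0,1)$. For $\gamma\in\mathcal C$, define

$$f_\gamma(s)=\sum_{n=1}^N\gamma_ns_{(n)},\qquad\gamma_n=N\int_{(n-1)/N}^{n/N}\gamma, \tag{5}$$

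where $s_{(1)}\le\dots\le s_{(N)}$ are the sorted entries of $s$. This is the maximum of $\langle a,s\rangle$ over the rearrangements $a$ of $(\gamma_n)$, so it is convex.

If $\gamma$ is a step function, say $\gamma(u)=b_0+\sum_iq_i\operatorname{sgn}(u-u_i)$ with $q_i\ge0$, then

$$f_\gamma(s)=b_0\mathbf 1^{\mathsf T}s+\min_z\sum_iq_i\{\|s-z_i\mathbf 1\|_1+(1-2u_i)Nz_i\}.$$

The minimum is attained when $z_i$ is a $u_i$-quantile of $s$. Thus $f_\gamma$ is a SOAV regularizer whose knots are optimization variables.

We call

$$f(s)=\max_{1\le j\le J}\epsilon_j\{f_{\gamma_j}(s)-Nc_j\} \tag{6}$$

a *max-SOAV regularizer* if the $\gamma_j\in\mathcal C$ are step functions, $\epsilon_j>0$, and none of the parameters depends on $N$. With this regularizer, (2) is a linear program with $O(N)$ variables and constraints. In the presence of noise we use

$$\hat x\in\arg\min_{s\in[r_1,r_L]^N}\Big\{\tfrac12\|y-As\|^2+\sigma f(s)\Big\}. \tag{7}$$

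For $\sigma=0$, we read (7) as (2) restricted to the box.

### B. The Optimal Measurement Ratio

For $p\in\mathcal M$, put $F_\ell=p_1+\dots+p_\ell$, and call $(F_{\ell-1},F_\ell)$ the $\ell$th *block* of $p$. On this block, define

$$\xi_p(u)=r_\ell,\qquad\Gamma_p(u)=\Phi^{-1}\big((u-F_{\ell-1})/p_\ell\big).$$

If $u$ is uniform on $(0,1)$, then $\xi_p(u)$ and $\Gamma_p(u)$ are independent, with laws $p$ and $\mathcal N(0,1)$. Both functions depend continuously on $p$ in $L^2$, because they converge almost everywhere and their norms converge.

Set

$$U_\gamma(p)=\langle\gamma,\xi_p\rangle,\qquad D_\gamma(p)=\|\gamma-\Gamma_p\|^2.$$

Note that $f_\gamma(x)=NU_\gamma(p)$ when $x$ has type $p$. For $\mathcal S\subseteq\mathcal M$, define

$$\delta(p\mid\mathcal S)=\min\{D_\gamma(p):\gamma\in\mathcal C,\ U_\gamma(p')\le U_\gamma(p)\text{ for all }p'\in\mathcal S\}. \tag{8}$$

This is the squared distance from $\Gamma_p$ to a closed convex cone. Hence the minimizer is unique and the value is at most one. We write $\delta(p)=\delta(p\mid\{p\})$ and

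$$\Lambda(\mathcal P)=\sup_{\mathcal S\subseteq\mathcal P,\ 0<|\mathcal S|<\infty}\ \min_{p\in\mathcal S}\ \delta(p\mid\mathcal S). \tag{9}$$

We use strong notions of success and failure.

A max-SOAV regularizer is *stable on $\mathcal P$ at ratio $\Delta$* if there are a neighborhood $\mathcal U$ of $\mathcal P$ and constants $c,C>0$ with the following property. For all large $N$, all $\sigma\ge0$, and each $x$ with type in $\mathcal U$, with probability at least $1-e^{-cN}$ every solution of (7) satisfies $\|\hat x-x\|^2\le C\sigma^2N$. Recovery is then exact for $\sigma=0$, and the nearest-symbol quantizer has SER $O(\sigma^2)$.

A vector $x$ is *$\varepsilon$-ambiguous* for $(f,A)$ if, for every $\hat s$ with $\|\hat s-x\|\le\varepsilon\sqrt N$, there is an $s$ with

$$As=A\hat s,\qquad f(s)\le f(\hat s),\qquad\|s-x\|>\varepsilon\sqrt N.$$

In that case, any program that minimizes a function of $As$ plus a positive multiple of $f$ has a solution far from $x$, provided it has a solution at all.

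**Theorem III.1.** For every nonempty $\mathcal P\subseteq\mathcal M$, we have $\Delta^\star(\mathcal P)=\Lambda(\mathcal P)$. More precisely:

(a) If $\Delta>\Lambda(\mathcal P)$, some max-SOAV regularizer is stable on $\mathcal P$ at ratio $\Delta$.

(b) If $\Delta<\Lambda(\mathcal P)$, there are a finite $\mathcal S\subseteq\mathcal P$ and $c,\varepsilon>0$ with the following property. For all large $N$ and every regularizer $f$, there is a $p\in\mathcal S$ such that an i.i.d. vector of law $p$ is $\varepsilon$-ambiguous with probability at least $1-e^{-cN}$.

*Proof:* See Section IV. ∎

**Remark III.1.** For finite $\mathcal P$, (9) can be computed greedily. Repeatedly delete a member with the smallest value of $\delta(p\mid\text{remaining set})$, and take the largest value recorded. Each recorded value is a term of (9). Conversely, the first member of any $\mathcal S$ to be deleted has $\delta(p\mid\mathcal S)$ no larger than its recorded value.

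### C. Distribution-Dependent Ratios

Theorem III.1 follows from a finer statement, in which each distribution has its own measurement budget.

**Theorem III.2.**

(a) Let $\mathcal P$ be compact and $B:\mathcal P\to\mathbb R$ lower semicontinuous. Assume the following condition.

> (P) For every nonempty compact $\mathcal S\subseteq\mathcal P$, there are $\gamma,\gamma'\in\mathcal C$ such that $D_\gamma(p)<B(p)$ at every lexicographic maximizer $p$ of $(U_\gamma,U_{\gamma'})$ on $\mathcal S$.

Then one max-SOAV regularizer is, for every $\Delta>0$, stable on $\{p\in\mathcal P:B(p)\le\Delta\}$ at ratio $\Delta$.

(b) For every nonempty finite $\mathcal S$ and $\eta>0$, there are $c,\varepsilon>0$ with the following property. For all large $N$ and every regularizer $f$, there is a $p\in\mathcal S$ such that, for each $M\le(\delta(p\mid\mathcal S)-\eta)N$, an i.i.d. vector of law $p$ is $\varepsilon$-ambiguous with probability at least $1-e^{-cN}$.

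*Proof:* See Section IV. ∎

### D. Examples of the Analysis

We first locate Box-SOAV within Theorem III.1. Given $Q$, clip $\Gamma_p$ to $[Q_\ell,Q_{\ell+1}]$ on the $\ell$th block, where $Q_1=-\infty$ and $Q_{L+1}=\infty$. The result $\gamma^Q$ belongs to $\mathcal C$ and has $D_{\gamma^Q}(p)=\Psi(p,Q)$. Conversely, every bounded $\gamma\in\mathcal C$ takes its values in such intervals, and bounded functions are dense in $\mathcal C$. Therefore

$$\delta(p)=\inf_Q\Psi(p,Q). \tag{10}$$

For a known distribution, (9) thus reduces to the threshold of tuned Box-SOAV, in line with the bound of [5]. Box-SOAV also suffices for sets closed under mixtures.

**Corollary III.1** (Convex sets). If $\mathcal P$ is compact and convex, then

$$\Delta^\star(\mathcal P)=\max_{p\in\mathcal P}\delta(p)=\inf_Q\max_{p\in\mathcal P}\Psi(p,Q).$$

In particular, $\Delta^\star(\mathcal M)=1-(2\pi+o(1))/L^2$ as $L\to\infty$.

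*Proof:* See Appendix A. ∎

The situation changes for nonconvex sets. Let $L=2$ and $p^\rho=(1-\rho,\rho)$. By Section II-B, any fixed Box-SOAV weights need the ratio $1/2$ for one of $p^\rho$ and $p^{1-\rho}$. For $0\le\rho\le1/2$, define

$$\Lambda_\rho=\min\Big\{\|\gamma-\Gamma_{p^\rho}\|^2:\gamma\in\mathcal C,\ \int_\rho^{1-\rho}\gamma\le0\Big\}. \tag{11}$$

**Corollary III.2** (Binary vector with unknown majority symbol).

(i) We have $\Delta^\star(\{p^\rho,p^{1-\rho}\})=\Lambda_\rho$. For each $\eta>0$, one max-SOAV regularizer, independent of $\rho$, is stable on every such pair at every ratio $\Delta\ge\Lambda_\rho+\eta$.

(ii) We have $\Lambda_\rho<1/2$ for $\rho<\rho_c$, and $\Lambda_\rho=1/2$ for $\rho_c\le\rho\le1/2$, where

$$\rho_c=1-\Big[\Phi\big(1/\sqrt{2\pi}\big)+e^{-1/(4\pi)}\Big]^{-1}=0.3665\ldots \tag{12}$$

(iii) For $0<\rho<1/2$, define $t,z,b$ by

$$(1-\rho)\,\omega_1(t)=\rho\,\omega_1(-t),\qquad\Phi(z)=\frac{\rho}{1-\rho},\qquad b=(1-\rho)\,\mathrm E[\min(H,t);H>z].$$

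Then $b>0$ and

$$\frac{b^2}{1-2\rho}\le\Lambda_\rho-\delta(p^\rho)\le\frac{b^2}{(1-2\rho)^2}. \tag{13}$$

As $\rho\to0$, this difference is $O(\rho^2\log(1/\rho))$, and $\Lambda_\rho/\delta(p^\rho)\to1$.

*Proof:* See Appendix B. ∎

We next ask when one regularizer can attain $\delta(p)$ at every member of a family. Recall that $p'$ precedes $p$ in the *convex order* if $\int_u^1\xi_{p'}\le\int_u^1\xi_p$ for all $u$, with equality at $u=0$.

**Corollary III.3** (Adaptation).

(i) Let $\mathcal P$ be compact and totally ordered in the convex order. For each $\eta>0$, one max-SOAV regularizer is stable at every $p\in\mathcal P$ at every ratio $\Delta\ge\delta(p)+\eta$.

(ii) Let $L\ge4$, and let $p$ be positive with $p_\ell^2>p_{\ell-1}p_{\ell+1}$ for $1<\ell<L$. Every neighborhood of $p$ contains a pair $p^+,p^-$ such that, for some $\eta>0$, no sequence of regularizers succeeds in (2) both for $p^+$ at ratio $\delta(p^+)+\eta$ and for $p^-$ at ratio $\delta(p^-)+\eta$.

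*Proof:* See Appendix C. ∎

Part (i) covers the Maxwell–Boltzmann distributions $p_\ell\propto e^{-\nu r_\ell^2}$ on a symmetric alphabet, with $\nu$ in a compact interval. Indeed, these laws are symmetric, and the magnitude of a symbol decreases stochastically in $\nu$. The receiver therefore need not know the shaping parameter.

**Remark III.2.** The restriction to one program matters. Without noise, one can solve Box-SOAV for several weights and keep a solution that lies in $\mathcal R^N$, as in [8]. The difference $\Lambda(\mathcal P)-\sup_{p\in\mathcal P}\delta(p)$ is the cost of giving up this nonconvex selection step.

## IV. Proof of Theorems III.1 and III.2

### A. Two Properties of $\delta$

**Lemma IV.1.** Suppose that $p_n\to p$ and that every member of $\mathcal S$ is a limit of members of $\mathcal S_n$. Then $\delta(p\mid\mathcal S)\le\liminf_n\delta(p_n\mid\mathcal S_n)$.

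*Proof:* The minimizers $\gamma^{(n)}$ in (8) have norm at most two. Along a subsequence realizing the lower limit, they converge weakly to some $\gamma\in\mathcal C$. The constraints pass to the limit because the quantile functions converge strongly. The norm is weakly lower semicontinuous, which gives the claim. ∎

**Lemma IV.2.** Let $\mathcal S$ be finite, $p\in\mathcal S$, and $0\le\Delta'<\delta(p\mid\mathcal S)$. There are finitely many measurable functions $X_i:(0,1)\to\mathcal R$, each with law in $\mathcal S$, and convex weights $\alpha_i$, such that $W=\sum_i\alpha_iX_i-\xi_p$ satisfies

$$\langle\Gamma_p,W\rangle>\sqrt{\Delta'}\,\|W\|.$$

*Proof:* Let $\mathcal T$ be the convex cone generated by the functions $X-\xi_p$, where $X$ has law in $\mathcal S$. Take $Z\in\mathcal T^\circ$, and let $\gamma$ be its nondecreasing rearrangement. By the Hardy–Littlewood inequality, for every $p'\in\mathcal S$,

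$$U_\gamma(p')=\sup_{X\sim p'}\langle Z,X\rangle\le\langle Z,\xi_p\rangle.$$

The case $p'=p$ shows that the values of $Z$ on a lower block of $p$ are almost everywhere at most its values on a higher block. Otherwise, exchanging the values of $\xi_p$ on two sets of equal measure would increase the inner product.

Hence $\gamma$ is obtained by sorting $Z$ within each block, and $\langle Z,\xi_p\rangle=U_\gamma(p)$. It follows that $\gamma$ is feasible in (8). Since $\Gamma_p$ increases within each block, sorting does not increase the distance to $\Gamma_p$. Thus $\|Z-\Gamma_p\|^2\ge\delta(p\mid\mathcal S)$.

By Moreau's decomposition,

$$\sup_{W\in\mathcal T,\ \|W\|\le1}\langle\Gamma_p,W\rangle=\operatorname{dist}(\Gamma_p,\mathcal T^\circ)>\sqrt{\Delta'}.$$

Every nonzero element of $\mathcal T$ is a positive multiple of a function of the required form. ∎

### B. The Converse

We prove Theorem III.2(b). For each $p\in\mathcal S$ with $\delta(p\mid\mathcal S)>\eta$, apply Lemma IV.2 with $\Delta'_p=\delta(p\mid\mathcal S)-\eta/2$. The assertion is vacuous for the other members. Choose $\kappa>0$ such that

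$$\langle\Gamma_p,W\rangle-\sqrt{\Delta'_p}\,\|W\|\ge\kappa$$

for all the resulting functions. Put $\varepsilon=\kappa/25$, $d=r_L-r_1$, and $a=\varepsilon^4/(2d^4)$.

*Choice of the distribution.* For $x'\in\mathcal R^N$, let

$$\tilde f(x')=\min\{f(s):\|s-x'\|\le\varepsilon\sqrt N\},$$

and let $s(x')$ attain the minimum. For each $p'\in\mathcal S$, let $\theta_{p'}\in\mathbb R\cup\{\infty\}$ be the least value such that $\tilde f\le\theta_{p'}$ with probability at least $e^{-aN}$ under the i.i.d. law $p'$. Choose $p$ with the largest of these values, and call that value $\theta$. If $x$ is i.i.d. with law $p$, then

$$\Pr(\tilde f(x)\ge\theta)\ge1-e^{-aN}. \tag{14}$$

Let $\mathcal K$ be the convex hull of the points $s(x')$ with $\tilde f(x')\le\theta$. It is a polytope on which $f\le\theta$. The set $\{\tilde f\le\theta\}$ has probability at least $e^{-aN}$ under every law in $\mathcal S$. Apply (4) with $t=\varepsilon^2N/d^2$. An i.i.d. vector with any law in $\mathcal S$ then lies within distance $2\varepsilon\sqrt N$ of $\mathcal K$, with probability at least $1-e^{-aN}$.

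*The auxiliary problem.* Take independent uniform variables $u_n$ on $(0,1)$, and set

$$x_n=\xi_p(u_n),\qquad g_n=\Gamma_p(u_n),\qquad w_n=W(u_n).$$

Then $g$ is standard Gaussian and independent of $x$. The vector $x+w$ is a convex combination of the vectors $(X_i(u_n))_n$, each of which is i.i.d. with a law in $\mathcal S$. Because $\mathcal K$ is convex, with probability $1-e^{-cN}$ there is an $s\in\mathcal K$ within $2\varepsilon\sqrt N$ of $x+w$.

Let $h\in\mathbb R^{M+1}$ be an independent standard Gaussian vector. The function $W$ is bounded. Standard concentration bounds therefore give, with probability $1-e^{-cN}$,

$$\|g\|\le2\sqrt N,\qquad\|h\|\le\sqrt{\Delta'_pN}\le\sqrt N,\qquad g^{\mathsf T}w-\|h\|\|w\|\ge\kappa N/2.$$

On these events,

$$g^{\mathsf T}(s-x)-\|h\|\|s-x\|\ge(\kappa/2-6\varepsilon)N>\kappa N/4. \tag{15}$$

*The primary problem.* Append an independent $\mathcal N(0,I/N)$ row to $A$, and call the result $\tilde A$. Apply Theorem II.1(i) conditionally on $x$, with $T=\mathcal K-x$, and then average over $x$. By (15), with probability $1-e^{-cN}$, the support function of $\tilde A(\mathcal K-x)$ is at least $\kappa\sqrt N/5=5\varepsilon\sqrt N$ in every unit direction. This compact convex set thus contains the centered ball of that radius. Also, $\|\tilde A\|_{\mathrm{op}}\le3$ with probability $1-e^{-cN}$.

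Now let $\|\hat s-x\|\le\varepsilon\sqrt N$. The vector $(A(\hat s-x),\,4\varepsilon\sqrt N)$ has norm at most $5\varepsilon\sqrt N$, so it equals $\tilde A(s-x)$ for some $s\in\mathcal K$. This point satisfies $As=A\hat s$ and $\|s-x\|\ge\frac43\varepsilon\sqrt N$. On the event in (14), it also satisfies

$$f(s)\le\theta\le\tilde f(x)\le f(\hat s).$$

Hence $x$ is $\varepsilon$-ambiguous. None of the constants depends on $f$ or $M$, which proves Theorem III.2(b).

### C. Construction of the Regularizer

Assume (P). Call $(\gamma,\tau)\in\mathcal C\times\mathbb R$ *admissible* for a compact set $\mathcal S\subseteq\mathcal P$ if $D_\gamma(p)<B(p)$ whenever $p\in\mathcal S$ and $U_\gamma(p)\ge\tau$. Throughout, we use that $D_\gamma(p)-B(p)$ is jointly upper semicontinuous in $(\gamma,p)$.

*One step.* Let $\mathcal S$ be nonempty, and take $\gamma,\gamma'$ from (P). As $t\downarrow0$, every limit point of maximizers of $U_{\gamma+t\gamma'}$ on $\mathcal S$ is a lexicographic maximizer of $(U_\gamma,U_{\gamma'})$. So for small $t>0$, all maximizers of $U_{\gamma+t\gamma'}$ satisfy $D_{\gamma+t\gamma'}<B$.

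Rename this function $\gamma$. By compactness, there is a $\tau<\max_{\mathcal S}U_\gamma$ for which $(\gamma,\tau)$ is admissible. Both properties persist under small $L^2$ perturbations of $\gamma$. We may therefore take $\gamma$ to be a step function.

*Finite termination.* A *peeling* is a finite sequence $(\gamma_j,c_j)_{j\le J}$, with step functions $\gamma_j$, in which the $j$th pair is admissible for $\mathcal S_{j-1}$. Here

$$\mathcal S_0=\mathcal P,\qquad\mathcal S_j=\{p\in\mathcal S_{j-1}:U_{\gamma_j}(p)\le c_j\}.$$

Its *residue* is $\mathcal S_J$. Admissibility passes to subsets. Hence the concatenation of two peelings is a peeling, and its residue is the intersection of the two residues.

Let $\mathcal S_\infty$ be the intersection of all residues, and suppose that it is nonempty. Choose an admissible $(\gamma,\tau)$ for it as above. The compact set

$$\{p\in\mathcal P:U_\gamma(p)\ge\tau,\ D_\gamma(p)\ge B(p)\}$$

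misses $\mathcal S_\infty$, so it misses some residue. Appending $(\gamma,\tau)$ to the corresponding peeling removes a point of $\mathcal S_\infty$, a contradiction. Thus $\mathcal S_\infty$ is empty, and by compactness some peeling has empty residue.

*Choice of scales.* Fix such a peeling. Put $\ell_j=U_{\gamma_j}-c_j$, and define $f$ by (6) with $\epsilon_j=\epsilon^j$. Call $j$ *active* at $p$ if it maximizes $\epsilon^j\ell_j(p)$. We claim that, for sufficiently small $\epsilon>0$,

$$D_{\gamma_j}(p)<B(p)\quad\text{whenever }p\in\mathcal P\text{ and }j\text{ is active at }p. \tag{16}$$

Otherwise there are a fixed $j$ and violations $p_\epsilon\to p$ along a sequence $\epsilon\to0$, so that $D_{\gamma_j}(p)\ge B(p)$. The residue is empty, so some $\ell_i(p_\epsilon)$ is positive. Hence $\ell_j(p_\epsilon)>0$. For $i<j$, we have $\ell_i(p_\epsilon)\le\epsilon^{j-i}\ell_j(p_\epsilon)\to0$. Thus $p\in\mathcal S_{j-1}$ and $\ell_j(p)\ge0$, contradicting admissibility.

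### D. Stability

Fix $\Delta>0$. The set $\{p\in\mathcal P:B(p)\le\Delta\}$ is compact, and being active is a closed condition. By (16), this set has a neighborhood $\mathcal U$ on which every active index satisfies $D_{\gamma_j}\le\Delta'$, for some $0\le\Delta'<\Delta$.

Let $x$ have type $p\in\mathcal U$. Choose an active $j$ and write $\gamma=\gamma_j$. Let $\mathcal V$ be the set of rearrangements $a$ of $(\gamma_n)$ with $\langle a,x\rangle=f_\gamma(x)$, and put $\chi(w)=\max_{a\in\mathcal V}\langle a,w\rangle$. Then

$$f(x+w)-f(x)\ge\epsilon_j\chi(w),\qquad|\chi(w)|\le\|\gamma\|\sqrt N\,\|w\|. \tag{17}$$

For a standard Gaussian $g\in\mathbb R^N$, sort its entries within each group $\{n:x_n=r_\ell\}$. Concatenate the groups into a step function $\hat\Gamma$ on $(0,1)$, with steps of length $1/N$. Every ordering within the groups is allowed in $\mathcal V$. Hence

$$N^{-1/2}\operatorname{dist}(g,\mathcal V)\le\|\gamma-\hat\Gamma\|\le\sqrt{\Delta'}+\|\hat\Gamma-\Gamma_p\|.$$

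Moreover, $\mathrm E\|\hat\Gamma-\Gamma_p\|^2=\sum_\ell p_\ell\,e(Np_\ell)$. Here $e(n)$ is the expected squared 2-Wasserstein distance between $\mathcal N(0,1)$ and the empirical law of $n$ samples from it. Since $e(n)$ is bounded and tends to zero, this sum tends to zero uniformly in $p$.

Put $\mu=(\sqrt\Delta-\sqrt{\Delta'})/4$ and $T=\{w:\|w\|=1,\ \chi(w)\le\mu\sqrt N\}$. For $w\in T$, we have $g^{\mathsf T}w\le\operatorname{dist}(g,\mathcal V)+\mu\sqrt N$. Theorem II.1(ii), with $t=\mu\sqrt N$, now shows that with probability $1-e^{-cN}$ every $w\in\mathbb R^N$ satisfies

$$\chi(w)>\mu\sqrt N\|w\|\qquad\text{or}\qquad\|Aw\|\ge\mu\|w\|. \tag{18}$$

Let $w=\hat x-x$. If $\sigma=0$, then $Aw=0$ and $\chi(w)\le0$, so $w=0$. If $\sigma>0$, optimality and (17) give

$$\tfrac12\|Aw-v\|^2+\sigma\epsilon_j\chi(w)\le\tfrac12\|v\|^2.$$

The two cases of (18) yield, respectively,

$$\|w\|\le\frac{\|v\|^2}{2\sigma\epsilon_j\mu\sqrt N},\qquad\|w\|\le\frac2\mu\Big(\|v\|+\frac{\sigma\epsilon_j\|\gamma\|\sqrt N}{\mu}\Big).$$

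Since $\|v\|\le2\sigma\sqrt M$ with probability $1-e^{-cN}$, both bounds are $O(\sigma\sqrt N)$. This proves Theorem III.2(a).

### E. Removing Ties

Theorem III.1(b) follows from Theorem III.2(b) and (9). For Theorem III.1(a), let $\Delta>\Lambda(\mathcal P)$. We verify (P) on the closure of $\mathcal P$, with $B\equiv\Delta$.

Let $\mathcal S$ be a nonempty compact subset of this closure. Approximate it in Hausdorff distance by finite subsets of $\mathcal P$. Lemma IV.1 gives a $p\in\mathcal S$ with $\delta(p\mid\mathcal S)\le\Lambda(\mathcal P)$. Let $\gamma$ be the minimizer in (8). Then $p$ maximizes $U_\gamma$ on $\mathcal S$, and $D_\gamma(p)<\Delta$.

Other maximizers may exceed the budget. Let

$$\mathcal B=\{p'\in\mathcal S:U_\gamma(p')=U_\gamma(p),\ D_\gamma(p')\ge\Delta\}.$$

If $\mathcal B$ is empty, take $\gamma'=0$. Otherwise it suffices to find $\gamma'\in\mathcal C$ with $U_{\gamma'}(p)>\max_{\mathcal B}U_{\gamma'}$.

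Suppose that there is no such $\gamma'$. The averages $\bar\xi=\int\xi_{p'}\,d\nu(p')$, over probability measures $\nu$ on $\mathcal B$, form a compact convex set. Its sum with $\mathcal C^\circ$ is closed and convex. This sum contains $\xi_p$, since a separating functional would belong to $\mathcal C$ and serve as $\gamma'$. Hence, for some $\nu$,

$$R(u):=\int_u^1(\bar\xi-\xi_p)\ge0,\qquad R(0)=R(1)=0.$$

Integration by parts and the definition of $\mathcal B$ give

$$\int R\,d\gamma=\langle\gamma,\bar\xi-\xi_p\rangle=0.$$

On each block of $p$, the function $R$ is concave and nonnegative. It is therefore either positive throughout the block or identically zero there. In the first case, $\gamma$ is constant on the block. In the second, $\bar\xi$ is constant there, and so is $\nu$-almost every $\xi_{p'}$, because these functions are nondecreasing. Thus we can choose $p'\in\mathcal B$ such that every block of $p$ on which $\gamma$ is nonconstant lies inside a block of $p'$.

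Define $\tilde\Gamma$ like $\Gamma_p$, but using the common refinement of the two block partitions. An interval $I$ on which $\gamma$ equals a constant $b$ contributes $|I|(1+b^2)$ to the squared distance, however it is subdivided. Hence $\|\gamma-\tilde\Gamma\|^2=D_\gamma(p)$.

On each block of $p'$, the function $\Gamma_{p'}$ is the nondecreasing rearrangement of $\tilde\Gamma$. The Hardy–Littlewood inequality gives

$$D_\gamma(p')\le\|\gamma-\tilde\Gamma\|^2=D_\gamma(p)<\Delta,$$

which contradicts $p'\in\mathcal B$. This establishes (P) and completes the proof of Theorem III.1. ∎

## V. Numerical Values

The table evaluates (3), (12), and (13); no simulation is involved. The last row uses $Q=(-t,t)$ with $\omega_2(-t)=2\omega_2(t)$, which gives $t\approx0.217$.

| Set $\mathcal P$ | Known distribution, $\max_{\mathcal P}\delta$ | Best convex regularizer, $\Delta^\star$ | Best Box-SOAV |
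|---|---|---|---|
| $\{p^{0.05},p^{0.95}\}$ | 0.164 | between 0.166 and 0.167 | 0.5 |
| $\{p^{0.2},p^{0.8}\}$ | 0.375 | between 0.394 and 0.408 | 0.5 |
| $\{p^{0.4},p^{0.6}\}$ | 0.487 | 0.5 | 0.5 |
| All ternary distributions | 0.698 | 0.698 | 0.698 |

In the first row, movable knots reduce the number of measurements by a factor of about three. In the third, each distribution alone allows a saving, but no convex regularizer obtains a saving for both.

## VI. Conclusion

We have determined the measurement ratio that one convex program needs in order to recover discrete-valued vectors from Gaussian measurements, when the symbol distribution ranges over an arbitrary set. Box-SOAV is optimal for convex sets of distributions. In general its knots must be allowed to move, and a maximum of finitely many such regularizers suffices.

Two questions remain. Our construction uses compactness and gives no bound on the number of pieces in (6). Also, the results concern recovery thresholds and stability. They do not identify the smallest worst-case SER at a fixed noise level.

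## Appendix A: Proof of Corollary III.1

Fix $Q$, and let $f_Q$ be the scalar Box-SOAV function. In a finite set $\mathcal S$, choose $p$ maximizing $\int f_Q(\xi_p)$. The clipped function $\gamma^Q$ satisfies $\gamma^Q(u)\in\partial f_Q(\xi_p(u))$. Thus, for $p'\in\mathcal S$,

$$U_{\gamma^Q}(p')-U_{\gamma^Q}(p)\le\int\{f_Q(\xi_{p'})-f_Q(\xi_p)\}\le0.$$

It follows that $\delta(p\mid\mathcal S)\le\Psi(p,Q)$, and hence

$$\sup_{\mathcal P}\delta\le\Lambda(\mathcal P)\le\inf_Q\max_{\mathcal P}\Psi.$$

The function $\Psi$ is linear in $p$ and convex in $Q$. By (10) and Sion's minimax theorem, the two ends coincide.

For the upper bound on $\Lambda(\mathcal M)$, let $a=\sqrt{2/\pi}$, $h=1/(L-2)$, and $0<\beta<\pi$. Set

$$Q_k=a\beta h\tan\big(\beta\{(k-2)h-\tfrac12\}\big).$$

Since $\omega_2(t)=\frac12-at+\frac12t^2+O(|t|^3)$, the coefficient of an interior $p_\ell$ in (3) is

$$1-a(Q_{\ell+1}-Q_\ell)+\tfrac12(Q_\ell^2+Q_{\ell+1}^2)+O(h^3)=1-a^2\beta^2h^2+O(h^3).$$

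The coefficients of $p_1$ and $p_L$ are $\frac12+O(h)$. Letting $L\to\infty$ and then $\beta\uparrow\pi$ proves the upper bound.

For the lower bound, note that $\omega_2(t)+\omega_2(-t)=1+t^2$. Also, $|\omega_2(t)-\omega_2(-t)|\le2a|t|+t^2$, because the derivative of the difference has magnitude $2\mathrm E|H+t|$. For positive $\alpha,\alpha'$, minimization over $t$ therefore gives

$$\alpha\,\omega_2(t)+\alpha'\omega_2(-t)\ge\frac{\alpha+\alpha'}2-\frac{(\alpha-\alpha')^2}{2\pi\min(\alpha,\alpha')}.$$

Take $p_\ell=\frac2{L-1}\sin^2\frac{\pi(\ell-1)}{L-1}$, the discrete form of the least favorable prior for a bounded normal mean [21]. Bound the two end terms of (3) below by zero. Then

$$1-\delta(p)\le p_2+\frac1{2\pi}\sum_{k=3}^{L-1}\frac{(p_k-p_{k-1})^2}{\min(p_{k-1},p_k)}.$$

Here $p_2=O(L^{-3})$. The summands are uniformly $O(L^{-3})$, since adjacent nonzero values of $\sqrt{p_\ell}$ differ by a factor of at most two. As $k/L\to u\in(0,1)$, $L^3$ times the summand tends to $8\pi^2\cos^2(\pi u)$. The sum is thus $(4\pi^2+o(1))/L^2$, as required. ∎

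## Appendix B: Proof of Corollary III.2

Write $m=1-\rho$ and $\Gamma=\Gamma_{p^\rho}$. Directly from (8) and (10), $\Lambda_0=0$ and $\Lambda_{1/2}=1/2$. In the proofs of (iii) and (ii), assume $0<\rho<1/2$.

*Part (iii).* By (10), the projection $\gamma^*$ of $\Gamma$ onto $\mathcal C$ equals $\min(\Gamma,t)$ on $(0,m)$ and $\max(\Gamma,t)$ on $(m,1)$. We have $t>0$ and $b=\int_\rho^m\gamma^*$. Since $\omega_1(-t)=t+\omega_1(t)$, we also have $\Phi(z)=\omega_1(t)/(t+\omega_1(t))$.

If $z\ge0$, then clearly $b>0$. If $z<0$, then $b=m(\varphi(z)-\omega_1(t))$. For $|z|\le t$, we have $\varphi(z)\ge\varphi(t)>\omega_1(t)$. For $|z|>t$,

$$\varphi(z)=\Phi(z)\,\mathrm E[H\mid H>|z|]>\Phi(z)\,\mathrm E[H\mid H>t]>\Phi(z)(t+\omega_1(t))=\omega_1(t).$$

Thus $b>0$ in all cases.

Every feasible $\gamma$ in (11) satisfies

$$\|\gamma-\Gamma\|^2\ge\delta(p^\rho)+\|\gamma-\gamma^*\|^2\ge\delta(p^\rho)+b^2/(1-2\rho).$$

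The first step is the projection inequality, and the second is Cauchy–Schwarz. The feasible function $\gamma^*-b/(1-2\rho)$ gives the upper bound in (13), because $\int(\Gamma-\gamma^*)=0$. As $\rho\to0$, we have $b\le\varphi(z)=O(\rho\sqrt{\log(1/\rho)})$, whereas $\delta(p^\rho)\ge\rho/2$.

*Part (ii).* Let $\gamma^0$ equal $\min(\Gamma,0)$ on $(0,m)$ and $\max(\Gamma,0)$ on $(m,1)$. It is feasible, and $Y=\Gamma-\gamma^0$ satisfies $\|Y\|^2=1/2$ and $\langle Y,\gamma^0\rangle=0$. Hence $\Lambda_\rho\le1/2$, with equality exactly when $\langle Y,\gamma\rangle\le0$ for every feasible $\gamma$.

Put $\lambda=1/\sqrt{2\pi}$. The function $\tilde Y=Y-\lambda\mathbf 1_{(\rho,m)}$ has mean zero. Any $\gamma\in\mathcal C$ can be shifted by a constant to make $\int_\rho^m\gamma=0$. So the equality condition is equivalent to $\tilde Y\in\mathcal C^\circ$, that is, to $\int_0^u\tilde Y\ge0$ for all $u$.

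This inequality is automatic for $u\le\rho$ and for $u\ge m$. On $[\rho,m]$, its left side is

$$\int_0^u\Gamma_+-\lambda(u-\rho).$$

This expression is convex on $[0,m]$ and positive for $u<\rho$. Its minimum is attained at $u=m\Phi(\lambda)$ and equals

$$\lambda\big[\rho-m\{\Phi(\lambda)+e^{-\lambda^2/2}-1\}\big].$$

The minimum is nonnegative exactly when $\rho\ge\rho_c$.

*Part (i).* Problem (11) is (8) for $p^\rho$ and the pair $\{p^\rho,p^{1-\rho}\}$. The reflection $\gamma(u)\mapsto-\gamma(1-u)$ shows that $p^{1-\rho}$ has the same value. Theorem III.1 gives the first assertion.

For the second, set $B(p)=\Lambda_{\min(p_1,p_2)}+\eta$, which is lower semicontinuous by Lemma IV.1. In a nonempty compact set $\mathcal S$, let $\rho$ be the largest value of $\min(p_1,p_2)$. By reflection, assume $p^\rho\in\mathcal S$. Let $\gamma$ minimize (11). Then

$$U_\gamma(p^\theta)-U_\gamma(p^\rho)=(r_2-r_1)\int_{1-\theta}^{m}\gamma.$$

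For $0<\rho<1/2$, the constraint in (11) is active because $b>0$. Monotonicity of $\gamma$ then makes the displayed difference nonpositive for $\theta\le\rho$ and for $\theta\ge m$. For $\rho=0$, the same conclusion is the constraint itself. For $\rho=1/2$, it follows from $\gamma=\gamma^0$.

Thus $p^\rho$ maximizes $U_\gamma$ on $\mathcal S$. It is also the unique maximizer of $U_{\gamma'}$ for $\gamma'(u)=\operatorname{sgn}(u-m)$. Condition (P) follows, and Theorem III.2(a) applies. ∎

## Appendix C: Proof of Corollary III.3

*Part (i).* Take $B=\delta+\eta$ and $\gamma'(u)=u$. Every $U_\gamma$ with $\gamma\in\mathcal C$ is nondecreasing in the convex order, and $U_{\gamma'}$ is strictly increasing. On a nonempty compact $\mathcal S\subseteq\mathcal P$, the maximizer $p$ of $U_{\gamma'}$ is therefore unique and maximizes every $U_\gamma$. Taking $\gamma$ to be the projection of $\Gamma_p$ onto $\mathcal C$ verifies (P).

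*Part (ii).* The minimizer of the $k$th term of (3) is

$$Q_k(p)=\zeta\big(\log(p_{k-1}/p_k)\big),$$

where $\zeta$ is the inverse of $t\mapsto\log(\omega_1(-t)/\omega_1(t))$. This function is smooth, with $\zeta'>0$. Strict log-concavity makes the $Q_k(p)$ strictly increasing. Hence the projection $\gamma^*_p$ of $\Gamma_p$ onto $\mathcal C$ is $\gamma^{Q(p)}$.

This function equals $Q_k(p)$ on an interval around $F_{k-1}$, whose size is locally uniform in $p$. Put $T_k(p)=\sum_{\ell\ge k}p_\ell$ and $d_k=r_k-r_{k-1}$. For $p',p''$ sufficiently near $p$,

$$U_{\gamma^*_{p'}}(p'')-U_{\gamma^*_{p'}}(p')=\sum_{k=2}^Ld_kQ_k(p')\{T_k(p'')-T_k(p')\}. \tag{19}$$

There is a nonzero vector $(e_2,\dots,e_L)$ with $\sum_kd_kQ_k(p)e_k=0$ and $e_ke_{k+1}\le0$ for all $k$. If some $Q_k(p)$ vanishes, take a coordinate vector. Otherwise, two of the $L-1\ge3$ slopes have the same sign, and we use entries of opposite signs at those two indices.

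Put $e_1=e_{L+1}=0$ and $p_\ell(t)=p_\ell+t(e_\ell-e_{\ell+1})$, so that $T_k(p(t))=T_k(p)+te_k$. At $t=0$,

$$e_k\frac{d}{dt}\log\frac{p_{k-1}(t)}{p_k(t)}\le-e_k^2\Big(\frac1{p_{k-1}}+\frac1{p_k}\Big).$$

Thus $\psi(t)=\sum_kd_kQ_k(p(t))e_k$ satisfies $\psi(0)=0$ and $\psi'(0)<0$.

Let $p^\pm=p(\pm t)$ for small $t>0$. The two values of (19) for this pair are $-2t\psi(t)$ and $2t\psi(-t)$, and both are positive. Each of the unique projections $\gamma^*_{p^\pm}$ therefore violates the constraint imposed by the other distribution. Consequently,

$$\delta(p^\pm\mid\{p^+,p^-\})>\delta(p^\pm),$$

and Theorem III.2(b) completes the proof. ∎

## References

[1] C. Thrampoulidis, W. Xu, and B. Hassibi, "Symbol error rate performance of box-relaxation decoders in massive MIMO," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[2] M. Nagahara, "Discrete signal reconstruction by sum of absolute values," *IEEE Signal Process. Lett.*, vol. 22, 2015.

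[3] R. Hayakawa and K. Hayashi, "Asymptotic performance of discrete-valued vector reconstruction via box-constrained optimization with sum of $\ell_1$ regularizers," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[4] R. Hayakawa and K. Hayashi, "Discreteness-aware approximate message passing for discrete-valued vector reconstruction," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[5] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

[6] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

[7] W. Su and E. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, vol. 44, 2016.

[8] S. Keiper, G. Kutyniok, D. G. Lee, and G. E. Pfander, "Compressed sensing for finite-valued signals," *Linear Algebra Appl.*, vol. 532, 2017.

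[9] A. Flinth and S. Keiper, "Recovery of binary sparse signals with biased measurement matrices," arXiv:1801.03381, 2018.

[10] F. Bach, "Shaping level sets with submodular functions," in *Proc. NIPS*, 2011.

[11] H. Hu and Y. M. Lu, "SLOPE for sparse linear regression: Asymptotics and optimal regularization," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[12] M. Celentano, "Approximate separability of symmetrically penalized least squares in high dimensions: Characterization and consequences," *Inf. Inference*, vol. 10, 2021.

[13] S. N. Afriat, "The construction of utility functions from expenditure data," *Int. Econ. Rev.*, vol. 8, 1967.

[14] D. W. Matula and L. L. Beck, "Smallest-last ordering and clustering and graph coloring algorithms," *J. ACM*, vol. 30, 1983.

[15] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

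[16] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[17] M. Stojnic, "Recovery thresholds for $\ell_1$ optimization in binary compressed sensing," in *Proc. IEEE ISIT*, 2010.

[18] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1317, 1988.

[19] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

[20] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[21] P. J. Bickel, "Minimax estimation of the mean of a normal distribution when the parameter space is restricted," *Ann. Statist.*, vol. 9, 1981.
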